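\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{asm}{Assumption}
\newcommand{\K}{\mathcal K}
\newcommand{\U}{\mathcal U}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\WW}{\mathbb W}

\title{Rounds versus Parallel Queries\\ in Implicit Safe Control of Gaussian Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A black-box simulator can protect a reinforcement learning agent: each proposed control is replaced by a nearby one that the simulator has confirmed to be safe. The implicit safe set algorithm (ISSA) of Zhao, Li and Liu works this way, and it relies on parallel simulation when the control dimension $m$ is large. However, its analysis does not say how close a safe control can be found in parallel. This paper studies that question for a Gaussian policy whose proposal is safe with probability at least $\delta$, allowing failure probability $\delta$. Fix the number $R$ of sequential rounds, and fix $\delta\le(100R)^{-2R}$. With $Q$ queries per round, for $Q$ between a large polynomial in $m$ and $e^m$, we prove that the best worst-case squared correction, in units of the policy's variance, is $\Theta(1+m/(\log Q)^{2R-1})$. A dimension-free correction therefore takes $\exp(\Theta(m^{1/(2R-1)}))$ queries. The lower bound holds for planar robots that satisfy the assumptions of ISSA. For $\delta=1/m$ and a large polynomial $Q$, we show that $\Theta(\log m/\log\log m)$ rounds are necessary and sufficient to match the worst-case order of exact projection. If the simulator returns only safe/unsafe labels, this many rounds are needed even for convex sets of safe controls.
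\end{abstract}

\section{Introduction}

A learning agent has to explore, and some of the controls that it tries are unsafe. A safeguard intercepts these controls and changes them as little as possible. For a known control-affine model, the smallest change comes from a quadratic program~\cite{LT,AGT}. When only a simulator is available, it has to be searched for.

Zhao, Li and Liu~\cite{ISSA}, extending~\cite{ZHL}, carry out this search with the implicit safe set algorithm (ISSA). Its main routine, AdamBA, sends random rays from the nominal control and bisects along them. A grid search serves as a fallback. The rays can be simulated independently, and the authors argue from experiments that parallel computation lets the method handle many control dimensions. Their theorems concern the safety of the returned control. They do not bound its distance from the nominal control.

A real-time safeguard has two separate budgets. Hardware limits the number $Q$ of simultaneous simulations, and the sampling period limits the number $R$ of consecutive batches. We ask three questions: 1) how large a correction is unavoidable with these budgets; 2) whether some safeguard attains that limit; and 3) whether convexity of the set of safe controls removes the difficulty.

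We consider the standard setting of a Gaussian policy in dimension $m$, and assume that its proposal is safe with probability at least $\delta$. The safeguard must return a control that it has simulated, and it may miss its target with probability $\delta$. In this setting exact projection has squared correction $O(\log(1/\delta))$, whatever the dimension. Our contributions are the following.

\begin{itemize}
\item We construct robots that satisfy the assumptions of~\cite{ISSA} and force a squared correction of order $m/(\log Q)^{2R-1}$, for fixed $R$ and fixed $\delta\le(100R)^{-2R}$. At least half of the policy's proposals are safe on these robots, and the safeguard may see the whole simulated state (Theorem~\ref{thm:lower}).
\item We give a safeguard that matches this bound up to an additive constant and a constant factor, for $Q$ between a large polynomial in $m$ and $e^m$. It uses only safe/unsafe labels and assumes nothing about the shape of the set of safe controls (Theorem~\ref{thm:upper}).
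\item For $\delta=1/m$ and a large polynomial $Q$, we determine within a factor $2+o(1)$ the number of rounds needed for squared correction $O(\log m)$. It is $\Theta(\log m/\log\log m)$ (Corollary~\ref{cor}). The closest earlier algorithm~\cite{BEMN} has $m$ sequential stages. With labels only, the same order is needed for convex sets (Theorem~\ref{thm:convex}).
\end{itemize}

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:hard} and~\ref{sec:lower} describe and analyze the hard systems. Sections~\ref{sec:alg} and~\ref{sec:upper} do the same for the new safeguard. Section~\ref{sec:conseq} combines the bounds and applies them to ISSA.

\section{Problem Formulation}\label{sec:problem}

\paragraph{Dynamics}
A control $u\in\U\subset\mathbb R^m$ moves the state $x$ to $f(x,u)$. The map $f$ is available only through point evaluations. We study one time step, so $x$ is fixed and no information about $f$ is carried over from earlier steps.

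\paragraph{Safety Specification}
Given a safety index $\phi$ and $\eta\ge0$, the set of safe controls of~\cite{ISSA} is
\[
\K=\{u\in\U:\ \phi(f(x,u))\le\max\{\phi(x)-\eta,0\}\}.
\]
The \emph{label} of $u$ says whether $u\in\K$.

\paragraph{Nominal Control}
The policy draws a nominal control $u^r$ from a known nondegenerate Gaussian distribution. We use affine coordinates in which this distribution is $\gamma=\mathrm N(0,I_m)$, and $\|\cdot\|$ is the Euclidean norm in these coordinates. Logarithms are natural. Throughout, $0<\delta\le1/100$ and $\Lambda=\log(1/\delta)$.

\begin{asm}[Safe Mass]\label{asm}
The nominal control has law $\gamma$, and $\K$ is measurable with $\gamma(\K)\ge\delta$.
\end{asm}

The assumption rules out the uninteresting case in which even one safe control is hard to find. It also fixes a benchmark. Maurey's inequality~\cite{Maurey} states that $\E\exp(\operatorname{dist}(u^r,\K)^2/4)\le1/\gamma(\K)$. Hence $\operatorname{dist}(u^r,\K)^2\le8\Lambda$ with probability at least $1-\delta$. If $\K$ lies in a half-space through the origin, this squared distance exceeds $\Lambda$ with probability more than $\delta$. So the worst-case cost of exact projection is $\Theta(\Lambda)$.

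\paragraph{Safeguard Synthesis}
An \emph{$(R,Q)$-safeguard} is a randomized procedure that receives $u^r$ and runs $R$ rounds. In each round it submits at most $Q$ controls and then receives their successor states. A query outside $\U$ is simply rejected. Computation is unrestricted. Like ISSA, the safeguard returns a control $u$ that it has queried and found safe. Its \emph{deviation} is $D=\|u-u^r\|^2$, which for an isotropic policy is the objective of ISSA up to scale. If it finds no safe control, it passes to a fallback and we set $D=\infty$. A procedure that returns an unchecked control fits this model with one extra round.

Let $\Delta(R,Q,\delta)$ be the infimum of the numbers $\Delta$ for which some $(R,Q)$-safeguard has $\PP(D>\Delta)\le\delta$ on every system satisfying Assumption~\ref{asm}. The half-space example gives $\Delta(R,Q,\delta)\ge\Lambda$.

\paragraph{Collision Avoidance for Mobile Robots}
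Our hard systems use the planar model of~\cite{ISSA} with one static obstacle. The distance $d$, speed $v$ and bearing $\alpha$ obey $\dot d=-v\cos\alpha$, $\dot v=a$ and $\dot\alpha=w$. An actuation map
\[
F:\U\to W=[a_{\min},a_{\max}]\times[w_{\min},w_{\max}]
\]
gives the pair $(a,w)=F(u)$, which is held for the sampling time $dt$. The safety index is $\phi=\sigma+d_{\min}-d-k\dot d$. We fix any parameters that obey the sampling-time condition and the discrete-time design rule of~\cite{ISSA}. These imply $|a_{\min}|\,dt<v_{\max}/2$ and $k|a_{\min}|\ge v_{\max}$.

We call such a robot \emph{admissible} if $\U$ is a cube and $F$ is smooth and onto $W$. Surjectivity is the actuation reachability assumption of~\cite{ISSA}. Only $F$ is hidden from the safeguard.

\section{Related Work}\label{sec:related}

\paragraph{Safe Control}
The safe set algorithm~\cite{LT} and control barrier functions~\cite{AGT} use an analytical model. ISSA replaces the model by a simulator. Batches of simulations are also used by Tan et al.~\cite{Tan}, and Park, Sung and Ahn~\cite{Park} give a probabilistic guarantee on the restrictiveness of a sampling-based filter. These papers study particular filters. Our lower bounds apply to every safeguard with the given budgets.

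\paragraph{Computational Concentration of Measure}
The closest results concern the task, introduced by Mahloujifar and Mahmoody~\cite{MM}, of moving a random point into a large set using membership queries. Etesami, Mahloujifar and Mahmoody~\cite{EMM} achieve the optimal Hamming distance in polynomial time. They also prove an exponential lower bound for nonadaptive algorithms, the Hamming analogue of our case $R=1$. Beigi, Etesami, Mahmoody and Najafi~\cite{BEMN} move a Gaussian point into a set of measure $\delta$ with expected squared distance $O(\Lambda)$ in time $\mathrm{poly}(m/\delta)$. Their algorithm also controls the law of the output, which ours does not attempt. Both algorithms fix one coordinate after another. We know of no earlier algorithm with this distance, polynomially many queries and $o(m)$ rounds, and of no earlier superpolynomial lower bound for two or more rounds.

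\paragraph{Sources of the Techniques}
Revealing one hidden layer per round is Nemirovski's method~\cite{Nem}; see~\cite{BJLLS,BS} for later uses. Kou and Wang~\cite{KW} apply it to diffusion sampling, with random codebooks that become visible at different noise levels. Our algorithm steers a Brownian path by F\"ollmer's drift~\cite{Follmer}, as in Lehec's proof of Talagrand's transport inequality~\cite{Lehec}. Girsanov's theorem is a standard tool for handling an estimated drift~\cite{CCLLSZ}. Signed combinations of noise operators are used to undo noise in population recovery~\cite{DST}. What is new here is the multiscale hard instance, the batching of the drift computation, and the fact that the two meet at the exponent $2R-1$.

\section{Hard Systems for Parallel Safeguards}\label{sec:hard}

The hard robot has brakes that fail on a random union of large balls in control space. Consider a ball that barely covers $u^r$, with its center in an unknown direction. Queries very near $u^r$ all fall inside it. Queries far from $u^r$ all miss it, because its boundary curves away. Only a window of distances, with ratio of order $\log Q$, reveals anything about the direction. We use $R$ sizes of balls with consecutive windows, so that each ball hides the windows of all the smaller ones.

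\subsection{Random Unsafe Regions}
Let $Q\ge(100R)^2$ and $L=2\log Q$. The construction has a density $q>0$, a depth $\lambda$ and a scale parameter $\kappa$, with
\begin{equation}\label{eq:params}
1\le\lambda\le L-1,\qquad\lambda\le\kappa\le m/4.
\end{equation}
For $j=1,\dots,R$ set
\[
\rho_j=\frac m{\sqrt{8\kappa}}\Big(\frac\lambda{32L}\Big)^{j-1},\qquad r_j=\frac{\lambda\rho_j}{8\sqrt{Lm}}.
\]
Then
\begin{equation}\label{eq:radii}
r_j=4\rho_{j+1}\sqrt{L/m}\quad(j<R),\qquad r_R^2=\frac{\lambda m}{16\kappa}\Big(\frac\lambda{32L}\Big)^{2R-1}\le m.
\end{equation}

The balls of \emph{level} $j$ have radius $\rho_j$. Their centers form a homogeneous Poisson process, with the intensity that makes each point lie in $q$ of these balls on average. The levels are independent of each other and of $u^r$. Let $V$ be the set of points covered by no ball.

The \emph{core} of a ball is the concentric ball with radius multiplied by $e^{-1/m}$. To each ball attach a smooth radial function with values in $[0,1]$ that is $0$ on the core and $1$ outside the ball. Let $\chi$ be the product of all these functions. The product is locally finite, so $\chi$ is smooth.

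\subsection{Realization by a Mobile Robot}
Choose a cube $\U_0$ that contains the ball of radius $\sqrt m$ around $u^r$ except with probability at most $(100R)^{-8R}$. Let $\U$ be the concentric cube of twice the size. Fix a smooth $\zeta:\U\to[0,1]$ that vanishes on $\U_0$ and equals $1$ on some small cube. Fix a smooth $F_1:\U\to W$ that maps this small cube onto $W$. Define
\[
F(u)=(1-\zeta(u))\,\big(\chi(u)a_{\min},\,0\big)+\zeta(u)F_1(u).
\]
This robot is admissible, and the answer to a query $u$ is determined by $u$ and $\chi(u)$.

Take the state with $\alpha=0$, $v=v_{\max}/2$ and $\phi=0$. Under $(a,0)$, the next value of $\phi$ is $v\,dt+a(k\,dt+dt^2/2)$. It is positive for $a=0$ and negative for $a=a_{\min}$. Therefore
\begin{equation}\label{eq:sandwich}
V\cap\U_0\subset\K,\qquad\{u\in\U_0:\chi(u)=0\}\cap\K=\emptyset.
\end{equation}

\section{Theoretical Results for the Hard Systems}\label{sec:lower}

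\begin{theorem}[Lower Bound for Parallel Safeguards]\label{thm:lower}
Let $c=10^{-5}$, and consider any $(R,Q)$-safeguard.
\begin{enumerate}
\item[(a)] Suppose $e^{-m/4}\le\delta\le(100R)^{-2R}$ and $Q\ge1/\delta$. There is an admissible robot and a state with $\gamma(\K)\ge1/2$ for which
\[
\PP\bigg(D>m\Big(\frac{c\Lambda}{R\log Q}\Big)^{2R-1}\bigg)>\delta.
\]
\item[(b)] Suppose $m\ge60R\log(100R)$ and $Q\ge(100R)^2$. There is an admissible robot and a state with $\gamma(\K)\ge(100R)^{-8R}$ for which
\[
\PP\bigg(D>m\Big(\frac c{\log Q}\Big)^{2R-1}\bigg)\ge0.9.
\]
\end{enumerate}
\end{theorem}

Part (b) shows that the large deviation is typical once the safe mass is a small constant depending on $R$.

Call a level-$j$ ball \emph{deep} if its center is within $\rho_je^{-(\lambda+1)/m}$ of $u^r$. Given $u^r$, the number of deep balls at each level is Poisson with mean $\mu=qe^{-\lambda-1}$. Let $\mathcal P$ be the event that every level has a deep ball. This event is independent of $u^r$. On $\mathcal P$, choose one deep ball uniformly at each level and call it \emph{planted}. Given $\mathcal P$, $u^r$ and all other balls, the planted centers are independent, and the $j$th is uniform in the ball of radius $\rho_je^{-(\lambda+1)/m}$ around $u^r$.

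The proof rests on two propositions. The first shows that the planted balls defeat the safeguard. The second shows that enough controls remain safe.

\subsection{Failure of Every Safeguard}

\begin{proposition}[No Nearby Safe Query]\label{prop:fail}
Every $(R,Q)$-safeguard satisfies $\PP(D>r_R^2\mid\mathcal P)\ge0.999$.
\end{proposition}

We first isolate the round-by-round argument (Lemma~\ref{lem:layers}) and then verify its hypotheses (Lemma~\ref{lem:window}).

\subsubsection{Preliminary Results}

\begin{lemma}[One Layer per Round]\label{lem:layers}
Let $\chi_1,\dots,\chi_R:\U\to[0,1]$ be independent random functions with product $\Pi$. Let $\U\supset\N_1\supset\dots\supset\N_R$ be fixed sets such that
\[
\PP(\chi_j(u)\ne0)\le e^{-L}\quad(u\in\N_j),\qquad
\PP(\chi_i(u)\ne1)\le e^{-L}\quad(u\in\U\setminus\N_j,\ i>j).
\]
Suppose a deterministic procedure makes $R$ rounds of at most $Q$ queries, and each answer is a fixed function of $(u,\Pi(u))$. With probability at least $1-10^{-4}$, all its queries in $\N_R$ have $\Pi(u)=0$.
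\end{lemma}

\begin{proof}
Consider an auxiliary run. In round $j$, replace $\Pi(u)$ by $0$ if $u\in\N_j$, and by $\prod_{i\le j}\chi_i(u)$ otherwise. The queries of round $j$ in this run depend only on $\chi_1,\dots,\chi_{j-1}$. For each of them, the replacement therefore differs from $\Pi(u)$ with probability at most $Re^{-L}$. The probability of any difference is at most $R^2Qe^{-L}=R^2/Q\le10^{-4}$. If there is none, the two runs coincide by induction on the rounds. Every query in $\N_R\subset\N_j$ then has $\Pi(u)=0$.
\end{proof}

\begin{lemma}[Window of a Planted Ball]\label{lem:window}
Let $z$ be uniform in the ball of radius $\rho e^{-(\lambda+1)/m}$ around $0$, and let $y\in\mathbb R^m$.
\begin{enumerate}
\item[(i)] If $\|y\|\le\lambda\rho/(8\sqrt{Lm})$, then $\PP(\|y-z\|>\rho e^{-1/m})\le e^{-L}$.
\item[(ii)] We have $\PP(\|y-z\|\le\rho)\le\exp(\lambda+1-m\|y\|^2/(8\rho^2))$. This is at most $e^{-L}$ if $\|y\|\ge4\rho\sqrt{L/m}$.
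\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\bar\rho=\rho e^{-1/m}\ge\rho/2$, so that $\|y\|/\bar\rho\le\lambda/(4\sqrt{Lm})$. A coordinate of a uniform unit vector exceeds $s\ge0$ with probability at most $e^{-ms^2/2}$~\cite[Lemma 2.2]{Ball}. So, except with probability $e^{-L}$, we have $-\langle y,z\rangle\le\sqrt{2L/m}\,\|y\|\|z\|$. In that case
\[
\frac{\|y-z\|^2}{\bar\rho^2}\le e^{-2\lambda/m}+\frac\lambda{\sqrt2\,m}+\frac{\lambda^2}{16Lm}
\le1-\frac\lambda m\Big(1-\frac1{\sqrt2}-\frac1{16}\Big)<1.
\]

(ii) Two balls of radius $\rho$ with centers $0$ and $y$ are disjoint or intersect inside a ball of radius $(\rho^2-\|y\|^2/4)^{1/2}$. Hence
\begin{equation}\label{eq:overlap}
\frac{\text{volume of the intersection}}{\text{volume of one ball}}\le\exp\Big(-\frac{m\|y\|^2}{8\rho^2}\Big).
\end{equation}
The density of $z$ is at most $e^{\lambda+1}$ times the uniform density on the first ball. This proves the bound. The last claim follows from $\lambda+1\le L$.
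\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:fail}}
\begin{proof}
Condition on $\mathcal P$, on $u^r$, on the balls that are not planted, and on the random bits of the safeguard. Let $\chi_j$ be the function attached to the $j$th planted ball, and let $\N_j=\{u\in\U:\|u-u^r\|\le r_j\}$. Lemma~\ref{lem:window} and~\eqref{eq:radii} give the hypotheses of Lemma~\ref{lem:layers}. So all queries in $\N_R$ have $\chi(u)=0$, except with probability $10^{-4}$. Since $r_R\le\sqrt m$, we have $\N_R\subset\U_0$ except with probability $(100R)^{-8R}$. When both events hold, \eqref{eq:sandwich} shows that no query within $r_R$ of $u^r$ is safe.
\end{proof}

\subsection{Size of the Set of Safe Controls}

\begin{proposition}[Safe Mass of the Hard Systems]\label{prop:mass}
The uncovered set $V$ satisfies:
\begin{enumerate}
\item[(i)] $\E[1-\gamma(V)\mid\mathcal P]\le qR+Re^{\lambda+1-\kappa}$;
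\item[(ii)] $\E\gamma(V)=e^{-qR}$ and $\operatorname{Var}\gamma(V)\le e^{-qR-\kappa}$.
\end{enumerate}
\end{proposition}

\begin{proof}
At every level, the right side of~\eqref{eq:overlap} is at most $J(y):=e^{-\kappa\|y\|^2/m}$. For independent $u,u'\sim\gamma$,
\begin{equation}\label{eq:J}
\E J(u-u')=(1+4\kappa/m)^{-m/2}\le e^{-\kappa},
\end{equation}
because $4\kappa/m\le1$.

(i) Given $\mathcal P$, the expected number of deep balls at one level, other than the planted one, is $\mu/(1-e^{-\mu})-1\le\mu$. So the centers that are not planted have at most their original intensity. Their balls cover any given point with probability at most $qR$. By Lemma~\ref{lem:window}(ii) and~\eqref{eq:J}, each planted ball covers an independent point $u'\sim\gamma$ with probability at most $e^{\lambda+1-\kappa}$.

(ii) A given point lies in $V$ with probability $e^{-qR}$. For two points, \eqref{eq:overlap} and convexity of the exponential give
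\[
\PP(u,u'\in V)\le e^{-2qR}e^{qRJ(u-u')}\le e^{-2qR}\big(1+e^{qR}J(u-u')\big).
\]
Integrate over $u,u'$ and use~\eqref{eq:J}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
(a) Take $q=1/(16R)$, $\lambda=\Lambda/(4R)$ and $\kappa=4\lambda$. Then $\lambda\ge\frac12\log(100R)$, and~\eqref{eq:params} holds. By Proposition~\ref{prop:mass}(i) and~\eqref{eq:sandwich},
\[
\E[1-\gamma(\K)\mid\mathcal P]\le\tfrac1{16}+Re^{-2\lambda}+(100R)^{-8R}<\tfrac18.
\]
So $\gamma(\K)\ge1/2$ with conditional probability at least $3/4$. Also
\[
\PP(\mathcal P)\ge(\mu/2)^R=(32eR)^{-R}\delta^{1/4}\ge\delta^{3/4}\ge10\delta.
\]
By Proposition~\ref{prop:fail}, the event that $\gamma(\K)\ge1/2$ and $D>r_R^2$ has probability more than $\delta$. Hence some fixed configuration of balls has $\gamma(\K)\ge1/2$ and $\PP(D>r_R^2)>\delta$. Finally, \eqref{eq:radii} gives $r_R^2=\frac m{64}\big(\frac{\Lambda}{256R\log Q}\big)^{2R-1}$.

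(b) Take $\lambda=1$, $q=e^2\log(100R)$ and $\kappa=2qR$. Again~\eqref{eq:params} holds. Now $\mu=\log(100R)$, so $\PP(\mathcal P)\ge0.99$. By Proposition~\ref{prop:mass}(ii) and Chebyshev's inequality, $\gamma(V)\ge e^{-qR}/2$ except with probability $4e^{-qR}<0.01$. In that case
\[
\gamma(\K)\ge\tfrac12(100R)^{-e^2R}-(100R)^{-8R}\ge(100R)^{-8R}.
\]
This event and $D>r_R^2$ hold together with probability more than $0.9$, and we fix a configuration as before. Since $R\log(100R)\le5^{2R-1}$, we have $r_R^2\ge\frac m{240}(320\log Q)^{-(2R-1)}$.
\end{proof}

\subsection{Convex Sets of Safe Controls}

The same argument works with half-spaces in place of balls. The curvature now comes from the control limits, and the exponent is weaker.

\begin{theorem}[Lower Bound for Convex Sets]\label{thm:convex}
Let $Q\ge(100R)^2$. For every $(R,Q)$-safeguard that sees only labels, there is a compact convex $\K$ with $\gamma(\K)\ge1/2$ for which
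\[
\PP\Big(\sqrt D>\tfrac12\sqrt m\,(64\log Q)^{-2R}-7\Big)>(100R)^{-2R}.
\]
\end{theorem}

\begin{proof}
Let $\U$ be the centered ball of radius $\varrho=\sqrt m+3$. By Gaussian concentration, each of the events $\|u^r\|>\varrho$ and $\|u^r\|<\varrho-7$ has probability at most $e^{-9/2}<0.012$. Put $q=1/(16R)$, $\tau_j=\frac12(32L)^{-2j}$ and $\theta_j=(16L/\tau_{j-1})^{1/2}$. Let $\bar\Phi$ be the standard normal tail function.

At level $j$, take a Poisson process of vectors $g$ with intensity measure $q\gamma/\bar\Phi(\theta_j)$. Remove from $\U$ the half-spaces $\{u:\langle u,g\rangle>\varrho\theta_j\}$, and let $\K$ be what remains after all $R$ levels. A given point of $\U$ lies in at most $q$ half-spaces of each level on average.

Let $\mathbf e=u^r/\|u^r\|$. Call $g$ deep if $\langle\mathbf e,g\rangle=\theta_j+\beta/\theta_j$ with $\beta\in[1,2]$. Since $\bar\Phi(\theta)\le e^{-\theta^2/2}/(\theta\sqrt{2\pi})$, the mean number of deep vectors at level $j$ is at least $qe^{-2-2/\theta_j^2}\ge qe^{-3}$. Define $\mathcal P$ and the planted vectors as before. Then $\mathcal P$ is independent of $u^r$, and $\PP(\mathcal P)\ge(643R)^{-R}$.

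Write $u\in\U$ as $\varrho((1-\tau)\mathbf e+z)$ with $z\perp\mathbf e$. Then $\|z\|^2\le2\tau$. With $y=\tau\theta_j^2$, the planted vector of level $j$ satisfies
\[
\theta_j\big(\langle u,g\rangle/\varrho-\theta_j\big)=(1-\tau)\beta-y+\xi,
\]
where $\xi$ is centered Gaussian with variance at most $2y$. Each tail of $\xi$ beyond $2\sqrt{yL}$ has probability at most $e^{-L}$. Outside the relevant tail, there are two cases.

\textbf{Case 1:} $\tau\le\tau_j$. Then $y\le1/(64L)$, and the expression is at least $\frac12-\frac1{64}-\frac14>0$. The planted half-space removes $u$.

\textbf{Case 2:} $\tau\ge\tau_{j-1}$. Then $y\ge16L$, and the expression is at most $2-y/2<0$. The planted half-space does not remove $u$.

Apply Lemma~\ref{lem:layers} with $\N_j=\{u\in\U:\tau\le\tau_j\}$ and with $\chi_j$ the indicator of the complement of the $j$th planted half-space. Except with conditional probability $0.013$, every safe query has $\tau>\tau_R$ and $\|u^r\|\ge\varrho-7$. Then $\sqrt D>\varrho\tau_R-7$.

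An independent $u'\sim\gamma$ has $\langle u',\mathbf e\rangle>\varrho/2$ with probability at most $\bar\Phi(2)<0.023$. Otherwise, if $u'\in\U$, Case 2 applies at every level. So
\[
\E[1-\gamma(\K)\mid\mathcal P]\le0.012+0.023+Re^{-L}+\tfrac1{16}<\tfrac18.
\]
Thus $\gamma(\K)\ge1/2$ and $\sqrt D>\sqrt m\,\tau_R-7$ hold together with probability at least $0.7(643R)^{-R}>(100R)^{-2R}$. Fix a configuration as before.
\end{proof}

\section{Parallel Steering Algorithm}\label{sec:alg}

The safeguard views $u^r$ as the endpoint $B_1$ of a Brownian path. It builds a small offset $Y$ that steers $X=B+Y$ towards $\K$. The time $s\in[0,1]$ is internal to this computation and is unrelated to the motion of the robot.

\subsection{Understanding the Exponent}
For $0<\omega\le1$ and $s<1$, define
\[
h^\omega(s,y)=\PP\big(\omega y+\sqrt{1-\omega^2s}\,Z\in\K\big),\qquad Z\sim\gamma,
\]
and write $h=h^1$. Thus $h(s,y)$ is the probability that a Brownian path at $y$ at time $s$ ends in $\K$. We steer along $\nabla\log h$. Estimating this vector afresh at every instant would use many rounds. Two devices make one batch last longer. Write $t=1-s$, and regard $\delta$ as fixed for this informal account.

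First, samples taken around an outdated path can be reweighted. If they have variance $\varsigma^2$, they remain useful while the squared displacement of the path is $O(\varsigma^2\log Q)$.

Second, a signed combination of the smoother functions $h^\omega$ approximates $h$. This lets us sample with $\varsigma^2$ of order $t\log Q$ instead of $t$.

A round that starts with remaining time $T$ moves the path by a squared distance $O(T)$. Its batch therefore lasts until $t$ is of order $T/(\log Q)^2$. After $R$ rounds, $t$ is of order $(\log Q)^{-2R}$. The output is one of the samples, at squared distance about $m\varsigma^2$, and this gives back one factor of $\log Q$.

\subsection{Estimates from One Batch}
Set
\[
A=\lceil200\Lambda\rceil,\quad N=\big\lfloor\tfrac1{18}\log Q\big\rfloor,\quad n=m^22^A,\quad M=\lceil m^3e^{7N}\rceil,\quad\epsilon=\delta^3.
\]
The hypotheses of Theorem~\ref{thm:upper} below will ensure $A\le N\le m/18$ and $Q\ge m^{10}$. Use the grid $s_l=(1-m^{-2})l/n$ for $0\le l\le n$, and let $t_l=1-s_l$. Note that
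\begin{equation}\label{eq:grid}
m^{-2}\le1-s\le t_l\le2(1-s)\qquad\text{for }s\in[s_l,s_{l+1}].
\end{equation}
The coefficients $c_i$ of the signed combination are defined by
\[
\psi(y)=\sum_{j=N}^{2N}\binom{2N}jy^j(1-y)^{2N-j}=\sum_{i=N}^{2N}c_iy^i.
\]
For $l<n$ and $N\le i\le2N$, put $\omega_{li}=e^{-it_l/(16A)}$ and $\varsigma_{li}=(1-\omega_{li}^2s_l)^{1/2}$. Draw independent vectors $Z_{li\nu}\sim\gamma$ for $1\le\nu\le M$.

A round that starts with offset $\bar Y$ queries the points
\begin{equation}\label{eq:queries}
u_{li\nu}=\omega_{li}(B_{s_l}+\bar Y)+\varsigma_{li}Z_{li\nu}.
\end{equation}
When the computation reaches step $l$, it knows $Y_{s_l}$. It forms
\[
z_{li}=\frac{\omega_{li}}{\varsigma_{li}}(Y_{s_l}-\bar Y),\qquad
H_{li\nu}=\mathbf 1_\K(u_{li\nu})\exp\big(\langle z_{li},Z_{li\nu}\rangle-\tfrac12\|z_{li}\|^2\big),
\]
and then
\begin{equation}\label{eq:estimates}
\hat h_l=\sum_{i,\nu}\frac{c_i}MH_{li\nu},\qquad
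\hat G_l=\sum_{i,\nu}\frac{c_i\omega_{li}}{M\varsigma_{li}}H_{li\nu}(Z_{li\nu}-z_{li}),\qquad
\hat b_l=\frac{\hat G_l}{\max\{\hat h_l,0\}+\epsilon}.
\end{equation}

\subsection{The Safeguard}
Algorithm~\ref{alg} gives the procedure. The \emph{energy} of the offset is $E(s)=\frac14\int_0^s\|\dot Y\|^2$. Each round makes at most $1+n(N+1)M\le m^5e^{9N}\le Q$ queries. The arithmetic work is polynomial in $R$ and $Q$.

\begin{algorithm}[ht]
\caption{Parallel Steering}\label{alg}
\begin{algorithmic}[1]
\State Draw a Brownian bridge $B$ from $B_0=0$ to $B_1=u^r$ at the grid times, and draw the $Z_{li\nu}$.
\State Set $l=0$ and $Y_0=0$.
\For{round $j=1,\dots,R$}
\State Set $\bar Y=Y_{s_l}$. Query $u^r$ and the points~\eqref{eq:queries} of all steps $l,\dots,n-1$ in parallel.
\While{$l<n$ and $\|Y_{s_l}-\bar Y\|^2\le N^2t_l/(8A)$}\label{line:test}
\State Compute~\eqref{eq:estimates} from this round's labels for step $l$.
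\State Extend $Y$ over $[s_l,s_{l+1}]$ with $\dot Y=2\hat b_l$.
\State If the energy reaches $3\Lambda$, stop $Y$ at that instant and go to line~\ref{line:out}.
\State Increase $l$ by one.
\EndWhile
\EndFor
\State Return the safe query nearest to $u^r$, if there is one.\label{line:out}
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results for Parallel Steering}\label{sec:upper}

\begin{theorem}[Upper Bound for Parallel Safeguards]\label{thm:upper}
There is an absolute constant $C$ with the following property. Suppose that Assumption~\ref{asm} holds, $R\ge1$, and $C\log(m/\delta)\le\log Q\le m$. Then Algorithm~\ref{alg} is an $(R,Q)$-safeguard that uses only labels, and with probability at least $1-\delta$,
\[
D\le C\Lambda+\frac m{R^R}\Big(\frac{C\Lambda}{\log Q}\Big)^{2R-1}.
\]
\end{theorem}

Again we use two propositions. The first says that the estimates are accurate along the steered path. The second says that accurate estimates lead to a safe query at a late step.

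Let $\PP$ be the law of the run. Since $u^r\sim\gamma$, we may regard $B$ as a standard Brownian motion independent of the $Z_{li\nu}$. Include all the $Z_{li\nu}$ in the initial $\sigma$-field. The labels for step $l$ are requested early, but they affect $Y$ only from time $s_l$ on. Hence $Y$ is adapted.

Let $S\le s_n$ be the time up to which $Y$ is built, and keep $Y$ constant afterwards. For $s\in[s_l,s_{l+1})$ with $s<S$, write $\hat h(s),\hat G(s),\hat b(s)$ for the quantities~\eqref{eq:estimates}. Write $h(s)=h(s,X_s)$ and $G(s)=\nabla h(s,X_s)$. Differentiating the Gaussian density gives
\begin{equation}\label{eq:grad}
\nabla h^\omega(s,y)=\frac\omega\varsigma\,\E\big[\mathbf 1_\K(\omega y+\varsigma Z)Z\big],\qquad\varsigma^2=1-\omega^2s.
\end{equation}
In particular $\|G(s)\|^2\le1/(1-s)$.

\subsection{Accuracy of the Estimates}

\begin{proposition}[Accuracy along the Steered Path]\label{prop:acc}
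The error
\[
\mathcal E=\int_0^S\Big(\|\hat G(s)-G(s)\|^2+\frac{|\hat h(s)-h(s)|^2}{1-s}\Big)\,ds
\]
satisfies $\PP(\mathcal E>\epsilon^4/2)\le\delta/4$.
\end{proposition}

We first work under a reference law $\WW$. Under $\WW$, the path $X$ is a standard Brownian motion independent of the $Z_{li\nu}$. The offset is built by the same recursion, with $B_{s_l}=X_{s_l}-Y_{s_l}$. Let $\tilde h_l(y)=\sum_ic_ih^{\omega_{li}}(s_l,y)$. Lemma~\ref{lem:filter} compares $\tilde h_l$ with $h$, and Lemma~\ref{lem:mc} compares the estimates with $\tilde h_l$.

\subsubsection{Preliminary Results}

\begin{lemma}[Removing the Extra Noise]\label{lem:filter}
Let $e_l=\tilde h_l-h(s_l,\cdot)$. Then
\[
\sum_{l<n}\int_{s_l}^{s_{l+1}}\E_\WW\Big[\|\nabla e_l(X_{s_l})\|^2+\frac{e_l(X_{s_l})^2}{1-s}\Big]\,ds\le2\cdot2^{-A}.
\]
\end{lemma}

\begin{proof}
Expand $\mathbf 1_\K=\sum_{p\ge0}P_p$ in $L^2(\gamma)$, where $P_p$ is the Hermite component of degree $p$. Let $\pi_p=\|P_p\|_{L^2(\gamma)}^2$, so that $\sum_p\pi_p\le1$. The gradients $\nabla P_p$ are orthogonal, with squared norms $p\pi_p$. Mehler's formula gives $h^\omega(s,\sqrt s\,\xi)=\sum_p(\omega\sqrt s)^pP_p(\xi)$. Put $\beta_{lp}=1-\psi(e^{-pt_l/(16A)})$, and note that $\beta_{l0}=0$. Then
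\[
\E_\WW\,e_l(X_{s_l})^2=\sum_{p\ge1}\pi_p\beta_{lp}^2s_l^p,\qquad
\E_\WW\|\nabla e_l(X_{s_l})\|^2=\sum_{p\ge1}\pi_p\beta_{lp}^2\,p\,s_l^{p-1}.
\]
At $s_0=0$ these identities hold directly, by~\eqref{eq:grad}.

For $y\in[0,1]$, the number $1-\psi(y)$ is the sum of the binomial probabilities with $j<N$. Since $A\le N$,
\[
0\le1-\psi(y)\le\min\{1,(4(1-y))^N\}\le(4(1-y))^A.
\]
For $s=1-t\in[s_l,s_{l+1}]$, \eqref{eq:grid} now gives $\beta_{lp}\le(pt/(2A))^A$. Also $s_l\le1-t$. Thus the coefficient of $\pi_p$ in the quantity to be bounded is at most
\begin{align*}
&\int_0^1\Big(p(1-t)^{p-1}+\frac{(1-t)^p}t\Big)\Big(\frac{pt}{2A}\Big)^{2A}dt\\
&\qquad=\frac{(2A)!+(2A-1)!}{(2A)^{2A}}\cdot\frac{p^{2A}}{(p+1)\cdots(p+2A)}\le2\cdot2^{-A}.\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Reusing a Batch]\label{lem:mc}
Under $\WW$, condition on $X$ and on all $Z_{l'i\nu}$ with $l'<l$. If step $l$ is carried out, then
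\[
\|\hat G_l-\nabla\tilde h_l(X_{s_l})\|^2+m^2|\hat h_l-\tilde h_l(X_{s_l})|^2
\]
has conditional expectation at most $3\cdot2^{-A}$.
\end{lemma}

\begin{proof}
The conditioning determines $\bar Y$, $Y_{s_l}$ and whether the step is carried out. The vectors $Z_{li\nu}$ remain independent standard Gaussians, since no earlier step uses them. Dropping indices, we have $u=\omega X_{s_l}+\varsigma(Z-z)$. Under the weight $e^{\langle z,Z\rangle-\|z\|^2/2}$, the vector $Z-z$ is standard Gaussian. By~\eqref{eq:grad}, both estimates are therefore unbiased.

Since $i\ge N$,
\[
\frac{\omega^2}{\varsigma^2}\le\frac1{\omega^{-2}-1}\le\frac{8A}{Nt_l}.
\]
The test in line~\ref{line:test} thus ensures $\|z\|^2\le N$. It follows that $\E H^2\le e^N$ and $\E[H^2\|Z-z\|^2]\le e^N(m+N)\le2me^N$. We also have $\omega^2/\varsigma^2\le1/t_l\le m^2$. Expanding $\psi$ gives $\sum_i|c_i|\le\sum_j\binom{2N}j2^{2N-j}\le9^N$. The conditional expectation is therefore at most
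\[
81^N\cdot\frac{3m^3e^N}M\le3e^{-N}\le3\cdot2^{-A}.\qedhere
\]
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:acc}}
\begin{proof}
Under $\WW$, both $h(s)$ and $G(s)$ are bounded martingales on $[0,s_n]$. By orthogonality of increments,
\[
\sum_{l<n}\int_{s_l}^{s_{l+1}}\E_\WW\big[\|G(s)-G(s_l)\|^2+m^2|h(s)-h(s_l)|^2\big]\,ds\le\frac{2m^2}n=2\cdot2^{-A}.
\]
Split each error in $\mathcal E$ into this grid error and the errors of Lemmas~\ref{lem:filter} and~\ref{lem:mc}. This gives $\E_\WW\,\mathcal E\le3(2+2+3)2^{-A}$, and hence $\WW(\mathcal E>\epsilon^4/2)\le42\cdot2^{-A}\delta^{-12}$.

The energy cap ensures $\int\|\dot Y\|^2\le12\Lambda$. So
\[
\mathcal D=\exp\Big(\int\langle\dot Y,dX\rangle-\tfrac12\int\|\dot Y\|^2ds\Big)
\]
is a probability density with respect to $\WW$, and $\E_\WW\mathcal D^2\le e^{12\Lambda}=\delta^{-12}$. By Girsanov's theorem, under $\mathcal D\,d\WW$ the process $B=X-Y$ is a Brownian motion independent of the $Z_{li\nu}$. The offset is the same function of these variables as in Algorithm~\ref{alg}, so this law is $\PP$. By the Cauchy--Schwarz inequality and $A\ge200\Lambda$,
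\[
\PP(\mathcal E>\epsilon^4/2)\le\delta^{-6}\big(42\cdot2^{-A}\delta^{-12}\big)^{1/2}\le\delta/4.\qedhere
\]
\end{proof}

\subsection{Progress of the Rounds}

\begin{proposition}[A Late Safe Query]\label{prop:late}
Let $T^*=\max\{m^{-2},R^{-R}(A/N)^{2R}\}$. With probability at least $1-\delta/2$, some query $u_{li\nu}$ with $t_l\le4T^*$ is safe.
\end{proposition}

\subsubsection{Preliminary Results}

\begin{lemma}[The Steering Does Not Abort]\label{lem:energy}
With probability at least $1-\delta/2$, we have $\mathcal E\le\epsilon^4/2$, $E(S)<3\Lambda$, and $h(s)\ge8\epsilon$ for all $s\le S$.
\end{lemma}

\begin{proof}
Let $g(s)=h(s)+\epsilon$ and $b=G/g$. Then
\[
\|\hat b-b\|\le\epsilon^{-1}\|\hat G-G\|+\epsilon^{-2}\|G\|\,|\hat h-h|,
\]
and so $\int_0^S\|\hat b-b\|^2\le2\epsilon^{-4}\mathcal E$.

The function $h(s,y)$ solves the backward heat equation. For $s<S$ we have $dX=dB+2\hat b\,ds$, and It\^o's formula gives
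\begin{align*}
d\log g&=\langle b,dB\rangle+\big(2\langle b,\hat b\rangle-\tfrac12\|b\|^2\big)ds\\
&=\langle b,dB\rangle+\big(\tfrac12\|b\|^2+\|\hat b\|^2-\|\hat b-b\|^2\big)ds.
\end{align*}
Since $E(s)=\int_0^s\|\hat b\|^2$, it follows that for $s\le S$,
\[
\frac{g(0)}{g(s)}\exp\Big(E(s)-\int_0^s\|\hat b-b\|^2\Big)=\exp\Big(-\int_0^s\langle b,dB\rangle-\tfrac12\int_0^s\|b\|^2\Big).
\]
The right side is a nonnegative $\PP$-martingale of mean one, because $b$ is bounded on $[0,s_n]$. By the maximal inequality, it stays below $4/\delta$ except with probability $\delta/4$.

Intersect this event with that of Proposition~\ref{prop:acc}. Since $g(0)\ge\gamma(\K)\ge\delta$, we obtain $g(s)\ge\delta^2e^{E(s)}/(4e)$ for all $s\le S$. As $g\le2$, this gives $E(S)\le2\Lambda+\log(8e)<3\Lambda$. It also gives $h(s)\ge\delta^2/11-\epsilon\ge8\epsilon$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:late}}
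\begin{proof}
Work on the event of Lemma~\ref{lem:energy}, and let $T=1-S$. The energy cap is not reached, so there are two cases.

\textbf{Case 1:} the algorithm reaches $l=n$. Then $T=m^{-2}$.

\textbf{Case 2:} each round ends because the distance test in line~\ref{line:test} fails. Let $T_j$ be the value of $t_l$ at the end of round $j$, with $T_0=1$. Let $E_j$ be the energy spent in that round. The round covers an interval of length at most $T_{j-1}$. By the Cauchy--Schwarz inequality,
\[
\frac{N^2T_j}{8A}<\|Y_{1-T_j}-Y_{1-T_{j-1}}\|^2\le4T_{j-1}E_j.
\]
Multiply these inequalities. Since $\sum_jE_j\le3\Lambda$, the inequality of arithmetic and geometric means gives
\[
T=T_R\le\prod_{j=1}^R\frac{32AE_j}{N^2}\le\Big(\frac{96A\Lambda}{RN^2}\Big)^R\le\Big(\frac{A^2}{2RN^2}\Big)^R.
\]

In both cases $T\le\min\{T^*,1/2\}$. If $\hat h$ vanished throughout $[1-2T,1-T)$, then $\mathcal E\ge64\epsilon^2\log2>\epsilon^4/2$, a contradiction. So $\hat h_l\ne0$ for a step whose interval meets $[1-2T,1-T)$. By~\eqref{eq:estimates}, one of the queries of that step is safe. By~\eqref{eq:grid}, $t_l\le4T$.
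\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
For large $C$, the hypotheses give $A\le N\le m/18$ and $Q\ge m^{10}$, as required in Section~\ref{sec:alg}. Write
\[
u_{li\nu}-u^r=\omega_{li}\bar Y+\xi_{li\nu},\qquad\xi_{li\nu}=\omega_{li}B_{s_l}+\varsigma_{li}Z_{li\nu}-B_1.
\]
The energy cap gives $\|\bar Y\|^2\le12\Lambda$. The vector $\xi_{li\nu}$ does not depend on the round. Its coordinates are independent centered Gaussians with variance
\[
2(1-\omega_{li}s_l)\le2t_l\Big(1+\frac N{8A}\Big)\le\frac{4t_lN}A.
\]
A chi-squared variable with $m$ degrees of freedom exceeds $12m$ with probability at most $2^{m/2}e^{-3m}$. There are at most $Q\le e^m$ triples $(l,i,\nu)$. So, except with probability $e^{-m}\le\delta/4$, all of them satisfy $\|\xi_{li\nu}\|^2\le48m\,t_lN/A$.

Together with Proposition~\ref{prop:late}, this shows that with probability at least $1-\delta$,
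\[
D\le24\Lambda+384\,m\,\frac NA\,T^*\le25\Lambda+\frac{384\,m}{R^R}\Big(\frac AN\Big)^{2R-1}.
\]
Finally, $A/N$ is at most an absolute constant times $\Lambda/\log Q$.
\end{proof}

\section{Consequences for Implicit Safe Control}\label{sec:conseq}

\subsection{The Trade-off between Rounds and Queries}

\begin{corollary}\label{cor}
Let $C$ be the constant of Theorem~\ref{thm:upper}, and let $m\to\infty$.
\begin{enumerate}
\item[(i)] Fix $R$ and $\delta\le(100R)^{-2R}$. Uniformly for $C\log(m/\delta)\le\log Q\le m$,
\[
\Delta(R,Q,\delta)=\Theta\Big(1+\frac m{(\log Q)^{2R-1}}\Big).
\]
The number of queries per round needed for $\Delta(R,Q,\delta)\le2C\Lambda$ is $\exp(\Theta(m^{1/(2R-1)}))$. The implied constants depend only on $R$ and $\delta$.
\item[(ii)] Let $\delta=1/m$ and $Q=m^\beta$, with $\beta\ge2C$ fixed. The least $R$ with $\Delta(R,Q,\delta)\le2C\log m$ satisfies
\[
\Big(\frac12-o(1)\Big)\frac{\log m}{\log\log m}\le R\le(1+o(1))\frac{\log m}{\log\log m}.
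\]
For convex $\K$ and safeguards that see only labels, the same holds with $1/4$ in place of $1/2$.
\end{enumerate}
\end{corollary}

\begin{proof}
The quantity $\Delta$ is nonincreasing in $R$ and $Q$.

(i) Combine Theorem~\ref{thm:lower}(a), the bound $\Delta\ge\Lambda$, and Theorem~\ref{thm:upper}. The choice $\log Q=C\Lambda(m/(C\Lambda))^{1/(2R-1)}$ achieves $\Delta\le2C\Lambda$.

(ii) By Theorem~\ref{thm:upper}, it suffices that $R^R\ge m$. Conversely, fix a small $\varepsilon>0$ and let $R=\lfloor(\frac12-\varepsilon)\log m/\log\log m\rfloor$. Then $(100R)^{2R}\le m$ for large $m$. Theorem~\ref{thm:lower}(a) gives $\Delta\ge m(c/(\beta R))^{2R-1}\ge m^{2\varepsilon-o(1)}$. With $\frac14-\varepsilon$ in place of $\frac12-\varepsilon$, Theorem~\ref{thm:convex} gives $D\ge m^{4\varepsilon-o(1)}$ with probability more than $1/m$.
\end{proof}

\subsection{Scalability of ISSA}
Bisection looks sequential, but ISSA can be run in one round. Each control that it might query lies on one of its random rays, or on a line through $u^r$ and a grid point. The position on that line is reached by doubling and halving. All these controls can be listed before any answer is seen. With polynomially many rays and grid points, a control box of polynomial diameter, and inverse-polynomial step sizes and tolerance, the list has polynomial length.

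Theorem~\ref{thm:lower}(b) with $R=1$ then applies, and its control box can be taken to have diameter $O(m)$. On some admissible robot, ISSA has deviation $\Omega(m/\log m)$ with probability at least $0.9$. On the same robot, Maurey's inequality shows that exact projection has deviation $O(1)$ with probability at least $0.99$. One round closes this gap only with $\exp(\Theta(m))$ queries. Two rounds need $\exp(\Theta(m^{1/3}))$ queries, and three need $\exp(\Theta(m^{1/5}))$.

These statements are asymptotic and worst-case. They do not conflict with the experiments of~\cite{ISSA} on robots with $2$ and $12$ inputs. They concern the size of the correction and make no claim about the reward earned.

\section{Conclusion and Future Work}
This paper has measured how far parallel simulation can improve a black-box safeguard for a Gaussian policy with non-negligible safe mass. For fixed $R$ and small fixed $\delta$, the dimension-dependent part of the best deviation is $m/(\log Q)^{2R-1}$ over the range of Corollary~\ref{cor}. More simulators help only through a logarithm, while each extra round contributes two more powers of that logarithm.

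Three questions remain. First, when $R$ grows with $m$, our bounds differ by a factor $R^{R-1}2^{O(R)}$. This leaves the leading constant in Corollary~\ref{cor}(ii) between $1/2$ and $1$. Second, we have not found the exact exponent for convex sets. Third, the polynomial number of queries required by Algorithm~\ref{alg} has a very high degree. A version that is useful on real robots would need much more economical estimates.

\begin{thebibliography}{99}
\bibitem{AGT} A.~D. Ames, J.~W. Grizzle and P.~Tabuada. Control barrier function based quadratic programs with application to adaptive cruise control. In \emph{CDC}, 2014.
\bibitem{BS} E.~Balkanski and Y.~Singer. The adaptive complexity of maximizing a submodular function. In \emph{STOC}, 2018.
\bibitem{Ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, Cambridge University Press, 1997.
\bibitem{BEMN} S.~Beigi, O.~Etesami, M.~Mahmoody and A.~Najafi. New algorithmic directions in optimal transport and applications for product spaces. In \emph{ISAAC}, 2025. arXiv:2509.21502.
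\bibitem{BJLLS} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. In \emph{NeurIPS}, 2019.
\bibitem{CCLLSZ} S.~Chen, S.~Chewi, J.~Li, Y.~Li, A.~Salim and A.~R. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. In \emph{ICLR}, 2023.
\bibitem{DST} A.~De, M.~Saks and S.~Tang. Noisy population recovery in polynomial time. In \emph{FOCS}, 2016.
\bibitem{EMM} O.~Etesami, S.~Mahloujifar and M.~Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. In \emph{SODA}, 2020. arXiv:1907.05401.
\bibitem{Follmer} H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Stochastic Differential Systems: Filtering and Control}, Springer, 1985.
\bibitem{KW} Y.~Kou and Y.~Wang. Lower bounds for parallel diffusion sampling. arXiv:2610.09166, 2026.
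\bibitem{Lehec} J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 2013.
\bibitem{LT} C.~Liu and M.~Tomizuka. Control in a safe set: addressing safety in human-robot interactions. In \emph{ASME Dynamic Systems and Control Conference}, 2014.
\bibitem{MM} S.~Mahloujifar and M.~Mahmoody. Can adversarially robust learning leverage computational hardness? In \emph{ALT}, 2019.
\bibitem{Maurey} B.~Maurey. Some deviation inequalities. \emph{Geom. Funct. Anal.} 1, 1991.
\bibitem{Nem} A.~Nemirovski. On parallel complexity of nonsmooth convex optimization. \emph{J. Complexity} 10, 1994.
\bibitem{Park} J.~Park, H.~Sung and H.~Ahn. Sampling-based safety filter with probabilistic restrictiveness guarantee. arXiv:2604.22149, 2026.
\bibitem{Tan} X.~Tan, E.~Da\c{s}, A.~D. Ames and J.~W. Burdick. Zero-order control barrier functions for sampled-data systems with state and input dependent safety constraints. arXiv:2411.17079, 2024.
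\bibitem{ZHL} W.~Zhao, T.~He and C.~Liu. Model-free safe control for zero-violation reinforcement learning. In \emph{CoRL}, 2021.
\bibitem{ISSA} W.~Zhao, F.~Li and C.~Liu. Implicit safe set algorithm for provably safe reinforcement learning. arXiv:2405.02754, 2024.
\end{thebibliography}

\end{document}
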